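# The Second-Order Query Threshold for Decoding One Bit of a Reed–Muller Code on BMS Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random codeword of the binary Reed–Muller code $\mathrm{RM}(r,m)$ is sent over a fixed binary memoryless symmetric (BMS) channel of capacity $C\in(0,1)$. This paper asks how many received symbols must be read in order to decode one code bit. Let $r\to\infty$ with the rate bounded away from $C$ from below, and fix a positive error probability smaller than that of uncoded transmission. For adaptive randomized decoders, the answer is
$$2^{\,2r-\Phi^{-1}(C)\sqrt{2r}+o(\sqrt r)},$$
where $\Phi$ is the standard Gaussian distribution function. The upper bound is the theorem of Reeves and Pfister applied to a subspace. The contribution here is the lower bound, which holds in a strong form. For fixed $\epsilon>0$, large $r$, and every $m>r$, if $\mathrm{RM}(r,d)$ has rate at least $C+\epsilon$, then no algorithm reading $2^d$ symbols distinguishes the noisy codeword from a noisy random word with advantage above $\exp(-c2^r)$, where $c>0$ depends only on the channel and $\epsilon$. The proof hashes the long code onto a short one and removes the collisions by complex interpolation over the choice of hash function.

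**Index Terms.** Adaptive queries, binary memoryless channels, complex interpolation, local decoding, Reed–Muller codes.

## I. Introduction

Reed–Muller (RM) codes achieve capacity on the binary erasure channel (BEC) [2] and on every BMS channel, both for bit error [1] and for block error [3]. The proof of Reeves and Pfister [1] rests on a nesting property: puncturing a long RM code down to a subspace can discard almost all of its symbols and barely change its rate. As a result, a decoder that wants only one bit can ignore almost all of the received word. It reads a subspace through that bit, just large enough for the punctured code to have rate below capacity.

Could it read much less? Without noise, $2^{r+1}-1$ symbols determine a bit of an order-$r$ codeword, whereas the subspace just described has about $4^r$ points. A decoder is free to read a set of any shape. It can also adapt, for example by abandoning regions where it meets erasures or unreliable outputs. This paper shows that neither freedom changes the first two terms in the logarithm of the number of reads.

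Let $R(r,m)$ be the rate of $\mathrm{RM}(r,m)$. The following statement is a consequence of Theorem 16.

**Theorem 1.** *Fix a BMS channel with capacity $C\in(0,1)$, and let $P_1$ be its error probability for one uncoded uniform bit. Fix $\eta\in(0,P_1)$. Let $r\to\infty$, and let $m=m(r)$ satisfy $\limsup R(r,m)<C$. Let $Q^*$ be the least number of received symbols that an adaptive randomized decoder must read to recover a given bit of a uniform $\mathrm{RM}(r,m)$ codeword with error probability at most $\eta$. Then*
$$\log_2Q^*=2r-\Phi^{-1}(C)\sqrt{2r}+o(\sqrt r).$$

The formula does not involve $m$, and it depends on the channel only through its capacity. The transition is all-or-nothing. Below the threshold, the symbols that are read are statistically indistinguishable from independent ones.

Earlier work approaches this question from three sides. First, the capacity proofs [1], [3], [4] and the recent proof of Pfister [5] combine estimates computed on subspaces. They give upper bounds on the number of reads, but they do not constrain other decoders.

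Second, the standard local tests and correctors [6], [7] use $O(2^r)$ reads and tolerate a fraction $O(2^{-r})$ of errors. For constant random noise, we know of no earlier lower bound beyond the order $2^r$ supplied by the dual distance. Subspaces are known to minimize the rank of the punctured code among sets of their size [8], [9], and this gives lower bounds for testing against online adversaries [10]. A rank bound, however, limits only the total amount of redundancy in a fixed set. It does not prevent one particular bit from being predictable, and it does not account for a set chosen in response to the noise.

Third, Pathegama and Barg [11] show that the entire noisy word is nearly uniform on a binary symmetric channel (BSC) with crossover probability $\delta$ when the rate exceeds $(1-2\delta)^2$. In our setting the rate is below capacity, so the entire word is very far from uniform. The issue is how soon an algorithm can find that out.

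### A. Primary Contributions and Overview

The main contribution is the lower bound for adaptive algorithms, together with the method that proves it.

A linear map $\pi:\mathbb F_2^m\to\mathbb F_2^n$ pulls $\mathrm{RM}(r,n)$ back into $\mathrm{RM}(r,m)$. An algorithm for the long code can therefore be run on a short code whose rate is above capacity. The simulation is exact if no two of the positions read have the same image. For a random $\pi$, the birthday bound guarantees this only up to about $2^{n/2}\approx2^r$ reads, which gives nothing new.

With nearly $2^n$ reads, a small fraction of them are second looks at a symbol of the short code. These cannot simply be discarded, because the algorithm may base its decision on a single long parity check.

We use all maps $\pi$ at once by arranging them around the unit circle. Each answer is multiplied by an analytic function on the disc. This function equals $1$ at the center, stays near $[0,1]$, and is extremely small on the arcs where that read is a second look. At the center we have the original algorithm. At each boundary point we have an algorithm for the short code whose second looks are faint. The mean value property bounds the former by the latter.

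The steps are as follows.

- Lemma 6 converts a bound on relative entropy into an $L^p$ bound for a slightly worse channel.
- Lemmas 8 and 9 extend $L^p$ bounds to adaptively chosen complex multipliers.
- Lemma 11 constructs the multipliers.
- Lemmas 12–14 treat the short code, starting from the converse bound in [1].
- Lemma 15 carries out the interpolation, and Theorem 16 is the result.

Several tools come from elsewhere. Lemma 3 is a version of the Kaufman–Lovett–Porat counting argument [12]. Lemma 6 uses Gross's method of differentiating a norm along a path [13], and related comparisons for noisy codes appear in [14], [15]. Complex noise operators and their use on functions without low-degree terms appear in [16], [17]. Lemma 11 is a variant of Havin's lemma (see [18]), used in the manner of Stein's interpolation theorem [19]. The averaging over subspaces in Lemma 12 is close to [3], [4], although here it is applied above capacity. We have not seen interpolation over hash functions used before.

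### B. Other Consequences

The channel is fixed and $0<C<1$ in each of the following.

- If the rate converges to $R\in(0,C)$, then $2r=m+\Phi^{-1}(R)\sqrt m+o(\sqrt m)$. The fraction of the received word needed for one bit, in the sense of Theorem 1, is therefore
$$2^{-(\Phi^{-1}(C)-\Phi^{-1}(R))\sqrt m+o(\sqrt m)}.$$
The puncturing in [1] thus achieves the optimal constant in the exponent.
- A random polynomial of degree at most $r$ is $(2^{r+1}-1)$-wise independent and no more. With a constant rate of random errors added, it fools all decision trees of depth $4^r2^{-O(\sqrt r)}$, in any number of variables.
- The indistinguishability bound holds for every coset of the code, because an algorithm can flip the signs of its answers. Suppose a message selects a coset and a random word of that coset is sent. An eavesdropper who adaptively taps at most $2^d$ outputs, where $R(r,d)\ge C+\epsilon$, distinguishes two messages with advantage at most $2\exp(-c2^r)$ for large $r$.

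### C. Open Problems

*a) The third term.* We do not quantify the $o(\sqrt r)$ in Theorem 1. Is it $O(1)$?

*b) Stronger algorithms.* The proof uses the order in which symbols are read. Does the threshold persist for quantum queries, or for bounded polynomials whose degree is the number of reads?

*c) Other channels.* Channel symmetry is used throughout. Asymmetric and non-binary channels are not covered.

### D. Notation

A binary vector $u$ is identified with its support, $|u|$ is its weight, and $\theta^u=\prod_{i\in u}\theta_i$. The entrywise product is $\odot$. Rates and capacities are in bits, while relative entropy and mutual information are in nats. For $\rho>0$, let
$$\mathcal N_\rho=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}.$$
The unit circle carries normalized Lebesgue measure. Asymptotic notation refers to $r\to\infty$. Constants may depend on the channel and other fixed parameters, but never on $m$ or on the algorithm.

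## II. Reed–Muller Codes

### A. Background

We write codewords with symbols $\pm1$. Thus $\mathrm{RM}(r,m)$ consists of the functions $(-1)^g$, where $g:\mathbb F_2^m\to\mathbb F_2$ has degree at most $r$. The dual code is written over $\mathbb F_2$. We use three standard facts [20].

1. A uniform codeword restricted to an affine subspace of dimension $d$ is a uniform codeword of $\mathrm{RM}(r,d)$.
2. Invertible affine maps of $\mathbb F_2^m$ preserve the code.
3. For $m>r$, the dual code has minimum distance $2^{r+1}$, attained by affine subspaces of dimension $r+1$.

The rate $R(r,d)=\mathbb P[\mathrm{Bin}(d,\tfrac12)\le r]$ is non-increasing in $d$. For a fixed real $\tau$, define
$$n_\tau=\lfloor2r-\tau\sqrt{2r}\rfloor .$$
By the central limit theorem,
$$R(r-j,\;n_\tau-j)\to\Phi(\tau)\qquad\text{whenever }0\le j=o(\sqrt r).\tag{1}$$

### B. Linear Hashing

Nesting concerns injective linear maps. The lower bound uses maps that are far from injective.

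**Lemma 2 (Pullback).** *Let $\pi:\mathbb F_2^m\to\mathbb F_2^n$ be linear. If $X'$ and $X''$ are independent uniform codewords of $\mathrm{RM}(r,m)$ and $\mathrm{RM}(r,n)$, then $X'\odot(X''\circ\pi)$ is uniform on $\mathrm{RM}(r,m)$.*

*Proof.* Composition with $\pi$ does not raise degree, so $X''\circ\pi$ is a codeword. Multiplication by a codeword preserves the uniform distribution. ∎

Hashing also shows that there are few light parity checks.

**Lemma 3 (Light checks).** *Fix $\tau$, and put $n=n_\tau$ and $w=\lfloor2^{\,n-r^{3/5}}\rfloor$. The number $A_j$ of words of weight $j$ in $\mathrm{RM}(r,n)^\perp$ satisfies $A_j\le e^{o(j)}$, uniformly for $2^{r+1}\le j\le w$.*

*Proof.* See Section VI-A.

## III. Background

### A. BMS Channels

We replace each channel output by the posterior mean $\theta\in[-1,1]$ of a uniform input. This loses nothing, since the original output can be regenerated from $\theta$ using independent randomness. A BMS channel is then a symmetric probability measure $\nu$ on $[-1,1]$. On input $x\in\{\pm1\}$, the output has law $(1+x\theta)\,\nu(d\theta)$. On a uniform input, it has law $\nu$. Define
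$$C(\nu)=\mathbb E_\nu[(1+\theta)\log_2(1+\theta)],\qquad q(\nu)=\mathbb E_\nu\theta^2,\qquad\kappa(\nu)=\mathbb E_\nu|\theta| .$$
If $0<C(\nu)<1$, then $q(\nu)$ and $\kappa(\nu)$ lie in $(0,1)$. The uncoded error probability is $P_1=(1-\kappa(\nu))/2$.

Let $U_\gamma\nu$ be the channel that reveals its input with probability $\gamma$ and otherwise acts as $\nu$:
$$U_\gamma\nu=(1-\gamma)\nu+\gamma\,\mathrm{Unif}\{\pm1\}.$$
It has capacity $C(\nu)+\gamma(1-C(\nu))$, and $q(U_\gamma\nu)=q(\nu)+\gamma(1-q(\nu))$. Let $\mu_\delta$ be the BEC that reveals its input with probability $\delta$. Then $q(\mu_\delta)=\delta$, and $\mu_{2\delta}=U_{\delta/(1-\delta)}\mu_\delta$ for $\delta\le1/2$.

### B. Readers

Each code symbol passes through the channel once, so reading a position twice returns the same value.

**Definition 4.** A *reader with $Q$ reads* is a randomized algorithm that inspects at most $Q$ received symbols, choosing each position as a function of the earlier answers. Its *transcript* consists of its random choices and the answers. Its *advantage* is the total variation distance between its transcripts in two experiments: the input is a uniform codeword, or the input is a uniform word in $\{\pm1\}^{2^m}$. We call the second one the *null experiment*. No computational limit is imposed.

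### C. The Likelihood Polynomial

Let $X$ be uniform on a binary linear code $\mathcal C\subseteq\{\pm1\}^J$. Define the multi-affine polynomial
$$\Lambda(\xi)=\mathbb E_X\prod_{i\in J}(1+X_i\xi_i)=\sum_{u\in\mathcal C^\perp}\xi^u,\qquad\xi\in\mathbb C^J .$$
If position $i$ uses the channel $\nu_i$, then $\Lambda(\theta)$ is the density of the received word $Y$ with respect to $\boldsymbol\nu=\bigotimes_i\nu_i$. We write $\|\cdot\|_{p,\boldsymbol\nu}$ for the $L^p(\boldsymbol\nu)$ norm and
$$D(\boldsymbol\nu)=\mathbb E_{\boldsymbol\nu}[\Lambda\ln\Lambda].$$
When all the $\nu_i$ equal $\nu$, we write $\nu$ in place of $\boldsymbol\nu$. If every $X_i$ is uniform, the chain rule gives
$$D(\boldsymbol\nu)=\sum_iI(Y_i;Y_{<i}).\tag{2}$$

Let $\Lambda_i$ be $\Lambda$ with its $i$-th variable set to zero. Then
$$\Lambda=\Lambda_i\,(1+\theta_if_i),\tag{3}$$
where $f_i\in[-1,1]$ is the conditional mean of $X_i$ given the other outputs. We set $f_i=0$ where $\Lambda_i=0$. For $c\in\mathcal C$, the substitution $\theta\mapsto c\odot\theta$ preserves $\Lambda$ and $\Lambda_i$, and it multiplies $f_i$ by $c_i$.

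Let $\mathbb E^+$ denote expectation under the product law $\bigotimes_i(1+\theta_i)\nu_i$, which describes the output for the all-ones codeword. If $G\ge0$ is invariant under all the substitutions above, averaging over $c$ gives
$$\mathbb E^+G=\mathbb E_{\boldsymbol\nu}[\Lambda G].\tag{4}$$

For $\mathrm{RM}(r,n)$ on a channel $\nu$, put $a(r,n)=\mathbb E[f_0(Y)^2]$. This is one minus the extrinsic minimum mean-squared error, and it is the same at every position. We use the following result.

**Theorem 5 (Reeves and Pfister [1, Lemmas 12 and 35]).** *Fix a BMS channel with $0<C<1$, and fix $\epsilon>0$. As $n\to\infty$, the following hold uniformly in $r$.*

*(i) If $R(r,n)\le C-\epsilon$, each bit can be decoded from the other outputs with error probability $O(\ln n/\sqrt n)$.*

*(ii) If $R(r,n)\ge C+\epsilon$, then $a(r,n)=O(\ln n/\sqrt n)$.*

## IV. Preliminary Results

### A. From Relative Entropy to a Higher Moment

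Complex multipliers require an $L^p$ bound with $p>1$. For linear codes, such a bound costs only a small change of channel.

**Lemma 6.** *Let $\mathcal C$ be a binary linear code, and let $\nu_i'=U_{\gamma_i}\nu_i$ for $i\in J$. Suppose that $0<\lambda\le1/2$ and*
$$2\lambda\,q(\nu_i')\le q(\nu_i')-q(\nu_i)\qquad\text{for all }i.$$
*Then $\|\Lambda\|_{1+\lambda,\boldsymbol\nu}\le\exp D(\boldsymbol\nu')$.*

*Proof.* See Section VI-B.

The hypothesis holds for $\nu_i'=U_\gamma\nu$ and $\nu_i=\nu$ when $\lambda\le\gamma(1-q(\nu))/2$. It holds for $\nu_i'=\mu_{2\delta}$ and $\nu_i=\mu_\delta$ when $\lambda\le1/4$, however small $\delta$ is.

### B. Looks with Complex Amplitude

**Definition 7.** For BMS channels $\nu,\nu'$ and $z\in\mathbb C$, write $z\nu\preceq_p\nu'$ if
$$\mathbb E_\nu|a+bz\theta|^p\le\mathbb E_{\nu'}|a+b\theta|^p\qquad\text{for all }a,b\in\mathbb C .$$
By symmetry of $\nu$, the relation is unchanged if $z$ is replaced by $-z$.

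**Lemma 8 (One look).** *Fix $p\in(1,2]$, $\gamma\in(0,1)$, and a channel $\nu$ with $C(\nu)<1$. There is $\rho\in(0,1]$ such that:*

*(i) $z\nu\preceq_pU_\gamma\nu$ for all $z\in\mathcal N_\rho$;*

*(ii) $z\nu\preceq_p\mu_\delta$ whenever $0<\delta\le1$ and $|z|\le\rho\delta$.*

*Proof.* See Section VI-B.

This order extends to many looks, even when they are chosen adaptively.

**Lemma 9 (Adaptive substitution).** *Let $P$ be a multi-affine polynomial in variables indexed by $J$, and let $\theta_1,\dots,\theta_Q$ be independent with law $\nu$. Let $i_t\in J$ and $z_t\in\mathbb C$ be measurable functions of $\theta_{<t}$. Suppose that $i_1,\dots,i_Q$ are always distinct and that $z_t\nu\preceq_p\nu_{i_t}$ always holds. Put $\xi_{i_t}=z_t\theta_t$, and set the other entries of $\xi$ to zero. Then*
$$\mathbb E|P(\xi)|^p\le\|P\|_{p,\boldsymbol\nu}^p .$$

*Proof.* Draw $\xi^{(0)}\sim\boldsymbol\nu$ independently of $\theta$. Form $\xi^{(t)}$ from $\xi^{(t-1)}$ by replacing entry $i_t$ with $z_t\theta_t$.

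Condition on $\theta_{<t}$, which fixes $i_t$ and $z_t$, and on all entries of $\xi^{(0)}$ other than entry $i_t$. Then
$$P(\xi^{(t-1)})=a+b\,\xi^{(0)}_{i_t},\qquad P(\xi^{(t)})=a+b\,z_t\theta_t$$
with $a$ and $b$ fixed, while $\xi^{(0)}_{i_t}$ and $\theta_t$ still have laws $\nu_{i_t}$ and $\nu$. Hence $\mathbb E|P(\xi^{(t)})|^p$ is non-increasing in $t$.

The entries that are never replaced are independent and centered, so $P(\xi)=\mathbb E[P(\xi^{(Q)})\mid\theta]$. Jensen's inequality completes the proof. ∎

### C. Two Facts About Analytic Functions

**Lemma 10.** *For each $\rho>0$ there is $\sigma\in(0,1)$ with the following property. Let $F(z)$ be a polynomial with coefficients in a complex Banach space, having no terms of degree below $w$. If $\|F(z)\|\le B$ on $\mathcal N_\rho$, then $\|F(1)\|\le B\sigma^w$.*

*Proof.* Let $g$ map the unit disc conformally onto the convex set $\mathcal N_\rho$, with $g(0)=0$. For a linear functional $\ell$ of norm one, the function $\zeta^{-w}\ell(F(g(\zeta)))$ is analytic on the disc. By the maximum principle it is bounded by $B$. Take $\sigma=|g^{-1}(1)|$ and maximize over $\ell$. ∎

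**Lemma 11 (Multipliers).** *Let $0<\alpha\le1/2$ and $0<\beta<1$. Let $E$ be a finite union of arcs of the unit circle, with measure at most $\beta$. There is an analytic function $s_E$ on the unit disc, extending continuously to all but finitely many boundary points, such that*
$$s_E(0)=1,\qquad\operatorname{dist}(s_E(\zeta),[0,1])\le3\alpha\quad\text{wherever }s_E\text{ is defined},$$
*and, at all but finitely many $\zeta\in E$,*
$$|s_E(\zeta)|\le\exp\!\big(\alpha-\tfrac12\alpha\beta^{-\alpha}\big).$$

*Proof.* See Section VI-B.

## V. Proof of Main Result

We first study the short code $\mathrm{RM}(r,n_\tau)$, whose rate is above capacity, and then transfer the bound to readers of $\mathrm{RM}(r,m)$.

### A. Reading All of a Short Code

Theorem 5(ii) says that the extrinsic information vanishes above capacity. We need faster decay, and the following recursion provides it.

**Lemma 12.** *For every BMS channel and $1\le k\le r<n$,*
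$$a(r,n)\le a'\big(2a'+2^{-k^2}\big),\qquad\text{where }a'=a(r-k,n-k).$$

*Proof.* See Section VI-C.

**Lemma 13.** *Fix $\nu$ and $\tau$ with $0<C(\nu)<\Phi(\tau)$. For the code $\mathrm{RM}(r,n_\tau)$, we have $D(\nu)\to0$.*

*Proof.* Write $n=n_\tau$. Choose $\gamma>0$ so small that $\nu_1=U_\gamma\nu$ and $\nu_2=U_\gamma\nu_1$ have capacity below $\Phi(\tau)$.

*Step 1: a bound on $D(\nu_2)$.* In this step, $a(\cdot,\cdot)$ refers to $\nu_2$. Put $k=\lceil r^{1/3}\rceil$ and $j=\lceil2\log_2k\rceil$, so that $jk=o(\sqrt r)$. For $0\le i\le j$, let
$$b_i=4\,a\big(r-(j-i)k,\;n-(j-i)k\big).$$
By (1) and Theorem 5(ii), $b_0\le1/2$ for large $r$. Whenever $b_i\le1/2$, Lemma 12 gives
$$b_{i+1}\le b_i\big(b_i/2+2^{-k^2}\big)\le\max\{b_i^2,\,2^{-k^2}\}.$$
By induction, $b_i\le\max\{2^{-2^i},2^{-k^2}\}$. Thus $a(r,n)\le2^{-k^2}$.

The elementary bound $\frac12[(1+f)\ln(1+f)+(1-f)\ln(1-f)]\le f^2$ and data processing give
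$$I(Y_i;Y_{<i})\le I(X_i;Y_{\sim i})\le a(r,n),$$
where $Y_{\sim i}$ omits the $i$-th output. Hence (2) yields
$$D(\nu_2)\le\Delta:=2^{\,n-r^{2/3}}.$$

*Step 2: complex amplitudes.* Lemma 6 gives a fixed $p\in(1,3/2]$ with $\|\Lambda\|_{p,\nu_1}\le e^\Delta$. By Lemma 8(i) and the non-adaptive case of Lemma 9, there is a fixed $\rho>0$ such that
$$\|\Lambda(z\theta)\|_{p,\nu}\le e^\Delta\qquad(z\in\mathcal N_\rho).$$
Decrease $\rho$, if necessary, so that $(1+\rho)^2q(\nu)<1$.

*Step 3: separating light and heavy checks.* Take $w$ from Lemma 3, and let
$$P(z)=\sum_{u\in\mathrm{RM}(r,n)^\perp,\ 0<|u|\le w}z^{|u|}\theta^u .$$
The monomials $\theta^u$ are orthogonal under $\nu$. By Lemma 3,
$$\|P(z)\|_{p,\nu}^2\le\|P(z)\|_{2,\nu}^2=\sum_{h=2^{r+1}}^wA_h\big(|z|^2q(\nu)\big)^h\to0,$$
uniformly on $\mathcal N_\rho$.

The remainder $\Lambda(z\theta)-1-P(z)$ has no terms of degree below $w$. For large $r$, its norm on $\mathcal N_\rho$ is at most $3e^\Delta$. By Lemma 10, its norm at $z=1$ is at most $3e^\Delta\sigma^w$. This tends to zero, because $w\to\infty$ and $\Delta=o(w)$.

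Therefore $\|\Lambda-1\|_{p,\nu}\to0$. Jensen's inequality gives $D(\nu)\le(p-1)^{-1}\ln\mathbb E_\nu\Lambda^p\to0$. ∎

### B. Adding Faint Second Looks

For the next two subsections, fix the channel $\nu$ and a number $\tau$ with $0<C(\nu)<\Phi(\tau)$. As before, let $n=n_\tau$, and choose $\gamma>0$ so that $\nu_1=U_\gamma\nu$ and $\nu_2=U_\gamma\nu_1$ have capacity below $\Phi(\tau)$. Set
$$\lambda=\min\{\tfrac14,\tfrac12\gamma(1-q(\nu_1))\},\qquad p=1+\lambda,\qquad\delta=4^{-n}.$$
Let $\rho$ be given by Lemma 8 for $p$, $\gamma$, and $\nu$. The numbers $p$ and $\rho$ do not depend on $r$.

Repeat each symbol of $\mathrm{RM}(r,n)$ exactly $2^n$ times. This gives a linear code on
$$J=\mathbb F_2^n\times\{0,1,\dots,2^n-1\},$$
whose likelihood polynomial we denote by $\widetilde\Lambda$. Let $\widetilde{\boldsymbol\nu}$ use the channel $\nu_1$ at each position $(y,0)$ and the channel $\mu_\delta$ at every other position.

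**Lemma 14.** *For large $r$, $\|\widetilde\Lambda\|_{p,\widetilde{\boldsymbol\nu}}\le e^2$.*

*Proof.* Replace $\nu_1$ by $\nu_2$ and $\mu_\delta$ by $\mu_{2\delta}$. Apply (2) to these improved channels, listing the positions $(y,0)$ first.

Those positions contribute $o(1)$, by Lemma 13 applied to $\nu_2$. There are fewer than $4^n$ other positions, and each contributes at most $I(Y_i;X_i)=2\delta\ln2$. The total is at most $2\ln2+o(1)\le2$. Lemma 6 now gives the claim. ∎

### C. Interpolating over Hash Functions

Consider a deterministic reader of $\mathrm{RM}(r,m)$ that reads exactly $Q$ distinct positions. Let $x_t=x_t(\theta_1,\dots,\theta_{t-1})$ be its $t$-th position. Define
$$F(z)=\mathbb E_X\prod_{t=1}^Q\big(1+z\,X(x_t)\,\theta_t\big).\tag{5}$$
The expectation is over a uniform codeword, with the answers $\theta$ held fixed.

Given $X$, each new position returns an independent channel output. Hence $F(1)$ is the density of the transcript with respect to its null law $\nu^{\otimes Q}$. Norms of $F$ are taken under this null law.

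**Lemma 15.** *Fix $b>0$. For large $r$, every $m>r$, and every such reader with $Q\le2^{\,n-b\sqrt r}$,*
$$\|F(z)\|_p\le e^2\qquad\text{for all }z\in\mathcal N_{\rho/2}.$$

*Proof.* Fix $z\in\mathcal N_{\rho/2}$. Put $\alpha=\rho/16$ and $\beta=2^{-b\sqrt r}$.

*Step 1: the multipliers.* Divide the unit circle into $2^{mn}$ equal arcs, one for each linear map $\mathbb F_2^m\to\mathbb F_2^n$. Let $\pi_\zeta$ be the map whose arc contains $\zeta$. Define
$$E_t=\big\{\zeta:\ \pi_\zeta(x_t)=\pi_\zeta(x_j)\text{ for some }j<t\big\}.$$
A uniform linear map identifies two given distinct points with probability $2^{-n}$. So for every sequence of answers, $E_t$ has measure at most $Q2^{-n}\le\beta$.

Only finitely many sets can occur as $E_t$. Fix a function from Lemma 11 for each of them, and write $s_t=s_{E_t}$. The function $s_t$ is determined by $\theta_{<t}$.

There is a finite set of boundary points outside which all of the $s_t$ are defined and satisfy the bounds of Lemma 11. At any other boundary point $\zeta$, we have
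$$z\,s_t(\zeta)\in\mathcal N_\rho,\tag{6}$$
because its distance from $[0,1]$ is at most $\frac\rho2(1+3\alpha)+3\alpha<\rho$. If in addition $\zeta\in E_t$, then for large $r$,
$$|z\,s_t(\zeta)|\le2\exp\!\big(\alpha-\tfrac12\alpha\,2^{\alpha b\sqrt r}\big)\le\rho\,4^{-n}=\rho\delta .\tag{7}$$

*Step 2: passing to the boundary.* Define
$$F_\zeta=\mathbb E_X\prod_{t=1}^Q\big(1+z\,s_t(\zeta)\,X(x_t)\,\theta_t\big).$$
For each fixed $\theta$, this is a bounded analytic function of $\zeta$ in the disc, and $F_0=F(z)$. The mean value property, Jensen's inequality, and Fubini's theorem give
$$\|F(z)\|_p^p\le\int_{|\zeta|=1}\|F_\zeta\|_p^p\,|d\zeta| ,\tag{8}$$
where $|d\zeta|$ is the normalized measure.

*Step 3: each boundary point is a reader of the short code.* Fix a boundary point $\zeta$ outside the exceptional set, and write $\pi=\pi_\zeta$. Assign the $t$-th read to the position
$$i_t=\big(\pi(x_t),\ \#\{j<t:\pi(x_j)=\pi(x_t)\}\big)\in J .$$
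These positions are distinct, and $i_t$ is determined by $\theta_{<t}$.

By Lemma 2, we may replace $X$ by $X'\odot(X''\circ\pi)$ in the definition of $F_\zeta$. Averaging over $X''$ first gives
$$F_\zeta=\mathbb E_{X'}\widetilde\Lambda(\xi),\qquad\xi_{i_t}=X'(x_t)\,z\,s_t(\zeta)\,\theta_t,$$
with all other entries of $\xi$ equal to zero.

Fix $X'$. The coefficient $z_t=X'(x_t)\,z\,s_t(\zeta)$ is then determined by $\theta_{<t}$. There are two cases.

- If the second coordinate of $i_t$ is zero, then (6) and Lemma 8(i) give $z_t\nu\preceq_p\nu_1$.
- Otherwise $\zeta\in E_t$, so (7) and Lemma 8(ii) give $z_t\nu\preceq_p\mu_\delta$.

Lemmas 9 and 14 therefore show that $\widetilde\Lambda(\xi)$ has $L^p$ norm at most $e^2$ for each $X'$. By the triangle inequality, $\|F_\zeta\|_p\le e^2$. Substituting into (8) proves the lemma. ∎

### D. The Query Threshold

**Theorem 16.** *Fix a BMS channel with capacity $C\in(0,1)$, and fix $\epsilon>0$. There are $c>0$ and $r_0$ such that the following hold for all $r\ge r_0$, all $m>r$, all integers $d\ge0$, and all $x\in\mathbb F_2^m$. The input $X$ is uniform on $\mathrm{RM}(r,m)$.*

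*(i) Suppose that $R(r,d)\ge C+\epsilon$. Every reader with $2^d$ reads has advantage at most $\exp(-c2^r)$. Its error probability in estimating $X(x)$ is at least $P_1-\exp(-c2^r)$. If it never reads position $x$, this error probability is at least $\frac12-\exp(-c2^r)$.*

*(ii) Suppose that $R(r,d)\le C-\epsilon$ and $d\le m$. Reading a $d$-dimensional affine subspace through $x$ recovers $X(x)$ with error probability $O(\ln r/\sqrt r)$ and gives advantage $1-o(1)$.*

*Proof.* (i) Choose $\tau<\tau'$ with $C<\Phi(\tau)<\Phi(\tau')<C+\epsilon$. By (1) and monotonicity of the rate, $d<n_{\tau'}$ for large $r$. Thus
$$2^d+1\le2^{\,n_\tau-(\tau'-\tau)\sqrt r}$$
for large $r$. We bound the advantage of any reader with $2^d+1$ reads. By conditioning on its random choices and adding unused reads, we may assume that it has the form in Section V-C.

Expand the product in (5). A set of indices contributes only if the corresponding positions form a dual codeword. So $F(z)-1$ has no terms of degree below $2^{r+1}$. Lemmas 15 and 10 give
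$$\|F(1)-1\|_1\le\|F(1)-1\|_p\le\omega:=(e^2+1)\,\sigma^{2^{r+1}},\tag{9}$$
where $\sigma<1$ is fixed. The advantage is at most $\omega/2$.

Next, take a deterministic reader with $2^d$ reads that never reads $x$. Let $L_\pm$ be its transcript densities conditional on $X(x)=\pm1$. Append a final read at $x$, with answer $\theta$. The extended transcript has density
$$\tfrac12(L_++L_-)+\tfrac12\theta\,(L_+-L_-).$$
Since $\nu$ is symmetric, we may apply (9) separately to the parts that are even and odd in $\theta$. With $\kappa=\kappa(\nu)>0$, this gives
$$\big\|\tfrac12(L_++L_-)-1\big\|_1\le\omega,\qquad\kappa\,\big\|\tfrac12(L_+-L_-)\big\|_1\le\omega .$$
Hence $\|L_\pm-1\|_1\le2\omega/\kappa$. Replacing the answers by null answers, independent of $X(x)$, therefore changes the error probability by at most $\omega/\kappa$. After that replacement the error probability is $1/2$.

Finally, give a general reader the output at $x$ for free. Conditional on $X(x)$, that output is independent of all the others. For each of its values, the remainder of the algorithm is a reader that avoids $x$. The same replacement leaves a decoder that sees just one channel use, and its error probability is at least $P_1$. A suitable $c>0$ absorbs the constants.

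(ii) The restriction to the subspace is a uniform codeword of $\mathrm{RM}(r,d)$, and $d>r$. The error bound is Theorem 5(i).

For the advantage, put $N=2^d$. Accept if some $v\in\mathrm{RM}(r,d)$ satisfies
$$\prod_i(1+v_i\theta_i)\ge2^{(C-\epsilon/2)N}.$$
By the law of large numbers, the transmitted word passes with probability $1-o(1)$. In the null experiment, each product has mean one. Markov's inequality and a union bound show that the test then accepts with probability at most $2^{-\epsilon N/2}$. ∎

*Proof of Theorem 1.* If $\tau>\Phi^{-1}(C)$, then (1) and Theorem 16(i) give $Q^*>2^{n_\tau}$ for large $r$. If $\limsup R(r,m)<\Phi(\tau)<C$, then $n_\tau\le m$ for large $r$, and Theorem 16(ii) gives $Q^*\le2^{n_\tau}$. Let $\tau$ approach $\Phi^{-1}(C)$ from each side. ∎

**Remark 17.** The exponent $2^r$ in Theorem 16(i) is optimal up to the constant. Read an affine subspace of dimension $r+1$ and multiply the signs of the answers. The product has mean $\kappa^{2^{r+1}}$ for a codeword and mean zero in the null experiment. So the best advantage is exactly zero with fewer than $2^{r+1}$ reads. It is $\exp(-\Theta(2^r))$ from there up to $2^d$ reads, for any $d$ with $R(r,d)\ge C+\epsilon$.

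## VI. Proofs

### A. Reed–Muller Codes

*Proof of Lemma 3.* Let $u$ be a dual codeword of weight $j$, and put $\ell=\lceil\log_2j\rceil+3$. For a linear map $\pi:\mathbb F_2^n\to\mathbb F_2^\ell$, define
$$(\pi_*u)(y)=\sum_{x:\,\pi(x)=y}u(x)\pmod2 .$$
Since $\langle\pi_*u,g\rangle=\langle u,g\circ\pi\rangle$, the word $\pi_*u$ lies in $\mathrm{RM}(r,\ell)^\perp$.

Fix $x$ and choose $\pi$ uniformly. Then $(\pi_*u)(\pi(x))=u(x)$ unless some other point of $u$ has the same image as $x$. That event has probability at most $j2^{-\ell}\le1/8$.

Take $2n$ independent maps. By the Chernoff bound, the probability that at least half of them give the wrong value at $x$ is at most $(4\cdot\frac18\cdot\frac78)^n<2^{-n}$. So some choice of maps gives a correct strict majority at every $x$. Thus $u$ is determined by $2n$ pairs $(\pi,\pi_*u)$, and
$$\log_2A_j\le2n\big(n\ell+2^\ell(1-R(r,\ell))\big).$$
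We have $2^\ell\le16j$. For large $r$, we also have $\ell\le n$ and $\ell\le2r-\frac12r^{3/5}$. Hoeffding's inequality then gives $1-R(r,\ell)\le\exp(-r^{1/5}/16)$. Hence
$$\log_2A_j\le2n^3+32\,n\,j\exp(-r^{1/5}/16).$$
This is $o(j)$, uniformly for $j\ge2^{r+1}$. ∎

### B. Preliminary Results

*Proof of Lemma 6.* Write $q_i=q(\nu_i)$ and $q_i'=q(\nu_i')$. Let $\mathbb E_t$ be expectation under $\bigotimes_i((1-t)\nu_i+t\nu_i')$, and let $\mathbb E_t^+$ be the corresponding expectation for the all-ones codeword. For $0<s\le\lambda$, define
$$Z=\mathbb E_t\Lambda^{1+s},\qquad\Gamma(s,t)=\frac{\ln Z}s,\qquad B_i=\mathbb E_t[\Lambda_i^{1+s}f_i^2].$$

*The derivative in $t$.* For $f\in[-1,1]$,
$$\tfrac12\big[(1+f)^{1+s}+(1-f)^{1+s}\big]=1+\sum_{k\ge1}\binom{1+s}{2k}f^{2k},$$
and all the coefficients are non-negative. Differentiate one coordinate at a time and use (3):
$$\partial_tZ=\sum_i\gamma_i\sum_{k\ge1}\binom{1+s}{2k}\big(1-\mathbb E_{\nu_i}\theta^{2k}\big)\,\mathbb E_t[\Lambda_i^{1+s}f_i^{2k}].$$
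Keep the terms with $k=1$, and note that $\gamma_i(1-q_i)=q_i'-q_i$. This gives
$$\partial_t\Gamma\ge\frac1{2Z}\sum_i(q_i'-q_i)B_i.\tag{10}$$

*The derivative in $s$.* By (4), $Z=\mathbb E_t^+\Lambda^s$. Writing $\operatorname{Ent}g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$, we obtain
$$s^2Z\,\partial_s\Gamma=\operatorname{Ent}_t^+(\Lambda^s).$$
For $0<g\le2$,
$$\operatorname{Ent}g\le\mathbb E[g\ln g-g+1]\le\mathbb E(\ln g)^2,$$
where the last step follows from $g\ln g-g+1=\int_0^{\ln g}ve^v\,dv$.

Entropy is subadditive over the coordinates of a product measure [21, Ch. 4]. Apply the preceding bound in coordinate $i$ to $g=(1+\theta_if_i)^s$. Then
$$\operatorname{Ent}_t^+(\Lambda^s)\le s^2\sum_i\mathbb E_t^+\big[\Lambda_i^s\ln^2(1+\theta_if_i)\big].$$
Each integrand is invariant under multiplication by codewords. By (3) and (4), the $i$-th expectation equals
$$\mathbb E_t\big[\Lambda_i^{1+s}(1+\theta_if_i)\ln^2(1+\theta_if_i)\big].$$
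We have $(1+y)\ln^2(1+y)\le y^2$ for $y>-1$, which is the inequality $|v|\le2|\sinh(v/2)|$ with $1+y=e^v$. So the expectation is at most $q_i'B_i$, and
$$\partial_s\Gamma\le\frac1Z\sum_iq_i'B_i.\tag{11}$$

By (10), (11), and the hypothesis, $\Gamma(\lambda(1-t),t)$ is non-decreasing on $[0,1)$. Since $\Lambda$ is bounded and has mean one, its limit as $t\to1$ is $D(\boldsymbol\nu')$. Therefore $\ln\mathbb E_{\boldsymbol\nu}\Lambda^{1+\lambda}\le\lambda D(\boldsymbol\nu')$, which implies the claim. ∎

*Proof of Lemma 8.* By scaling and continuity, we may take $a=1$ in Definition 7. Define
$$\varphi(b)=\tfrac12\big(|1+b|^p+|1-b|^p\big)-1,\qquad h(b)=\min\{|b|^2,|b|^p\}.$$
By symmetry, $\mathbb E_\nu|1+bz\theta|^p=1+\mathbb E_\nu\varphi(bz\theta)$.

The function $\varphi$ is even, convex, continuously differentiable, and positive away from zero. Near zero it is smooth, with
$$\varphi(b)=\tfrac p2\big((p-1)(\operatorname{Re}b)^2+(\operatorname{Im}b)^2\big)+O(|b|^4).$$
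At infinity, $\varphi(b)\sim|b|^p$ and $|\nabla\varphi(b)|=O(|b|^{p-1})$. Hence there is $K=K(p)\ge1$ with
$$K^{-1}h(b)\le\varphi(b)\le Kh(b),\qquad|\nabla\varphi(b)|\le K\min\{|b|,|b|^{p-1}\}.$$
Put $\kappa=\kappa(\nu)<1$ and $\rho=\gamma(1-\kappa)/(2K^2)$.

For (i), choose $s\in[0,1]$ with $|z-s|<\rho$. The segment from $bs\theta$ to $bz\theta$ has length at most $\rho|b|$ and lies within distance $2|b|$ of the origin. Therefore
$$\varphi(bz\theta)\le\varphi(bs\theta)+2K\rho\,h(b)\le\varphi(b\theta)+\gamma(1-\kappa)\varphi(b).$$
Convexity also gives $\mathbb E_\nu\varphi(b\theta)\le\kappa\varphi(b)$. It follows that
$$\mathbb E_\nu\varphi(bz\theta)\le(1-\gamma)\,\mathbb E_\nu\varphi(b\theta)+\gamma\varphi(b)=\mathbb E_{U_\gamma\nu}\varphi(b\theta).$$

For (ii), if $|z|\le\rho\delta$, then
$$\varphi(bz\theta)\le K|z|\,h(b)\le K^2\rho\delta\,\varphi(b)\le\delta\varphi(b),$$
and the last expression equals $\mathbb E_{\mu_\delta}\varphi(b\theta)$. ∎

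*Proof of Lemma 11.* Enlarge $E$ to a finite union of arcs of measure exactly $\beta$. Define
$$H(\zeta)=\frac1\beta\int_E\frac{v+\zeta}{v-\zeta}\,|dv|,\qquad s_E=\exp(\alpha-\alpha H^\alpha),$$
using the principal branch. The function $H$ has positive real part in the disc, and $H(0)=1$. Away from the endpoints of the arcs, it extends continuously to the circle, where $\operatorname{Re}H=\beta^{-1}\mathbf 1_E$. In particular, $s_E(0)=1$.

Write $\alpha H^\alpha=x+iy$. Then $x\ge0$ and $|y|\le x\tan(\pi\alpha/2)\le2\alpha x$. Consequently,
$$|s_E-e^{-x}|\le(e^\alpha-1)+|y|e^{-x}\le2\alpha+2\alpha/e\le3\alpha .$$
On $E$, we have $|H|\ge1/\beta$, so $x\ge\alpha\beta^{-\alpha}\cos(\pi\alpha/2)\ge\frac12\alpha\beta^{-\alpha}$. ∎

### C. Main Results

*Proof of Lemma 12.* Write $a=a(r,n)$, and assume $a>0$. Let $f=f_0$, which is a function of the outputs at the nonzero positions. Given the codeword $c$, the output has the law of $c\odot\theta$ with $\theta$ drawn under $\mathbb E^+$. Since $f(c\odot\theta)=c(0)f(\theta)$,
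$$\mathbb E^+f=\mathbb E^+f^2=a .$$

Let $V$ be a linear subspace of codimension $k$. Its indicator has degree $k$. Therefore $\mathrm{RM}(r,n)$ contains a copy $\mathcal C_V$ of $\mathrm{RM}(r-k,n-k)$ on $V$, extended by $+1$ outside $V$.

Suppose that a bounded function $g$ of the outputs on $V\setminus\{0\}$ satisfies $g(c\odot\theta)=c(0)g(\theta)$ for all $c\in\mathcal C_V$. If a uniform word $X$ of $\mathcal C_V$ is sent, then $\mathbb E[X(0)g(Y)]=\mathbb E^+g$ and $\mathbb E[g(Y)^2]=\mathbb E^+g^2$. Conditioning on the outputs on $V\setminus\{0\}$ and applying Cauchy–Schwarz gives
$$(\mathbb E^+g)^2\le a'\,\mathbb E^+g^2.\tag{12}$$

Let $f=\sum_Sf_S$ be the orthogonal (Hoeffding) decomposition under the product law $\mathbb E^+$, with $S\subseteq\mathbb F_2^n\setminus\{0\}$. Let $\mathcal S$ be a random set with $\mathbb P[\mathcal S=S]=\mathbb E^+f_S^2/a$. We use (12) twice.

First, take $g=\mathbb E^+[f\mid\theta_V]$. It has mean $a$ and second moment $a\,\mathbb P[\mathcal S\subseteq V]$. Hence
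$$a\le a'\,\mathbb P[\mathcal S\subseteq V].\tag{13}$$

Second, fix the outputs outside $V$ and take $g$ to be the resulting restriction of $f$. Averaging (12) over those outputs gives
$$\mathbb E^+\big(\mathbb E^+[f\mid\theta_{V^c}]\big)^2\le a'a .$$
The left side equals $a\,\mathbb P[\mathcal S\cap V=\emptyset]$, so
$$\mathbb P[\mathcal S\cap V=\emptyset]\le a'.\tag{14}$$

Now choose $V$ uniformly and independently of $\mathcal S$. It contains $j$ given linearly independent vectors with probability at most $2^{-kj}$.

A set of at most $2^{k-1}$ nonzero points therefore misses $V$ with probability at least $1/2$. By (14), $\mathbb P[|\mathcal S|\le2^{k-1}]\le2a'$. A larger set spans a space of dimension at least $k$, so it lies in $V$ with probability at most $2^{-k^2}$. Averaging (13) over $V$ gives $a\le a'(2a'+2^{-k^2})$. ∎

## References

[1] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, 2023. Statement numbers follow the updated version of arXiv:2110.14631.

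[2] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[3] E. Abbe and C. Sandon, "A proof that Reed–Muller codes achieve Shannon capacity on symmetric channels," in *Proc. FOCS*, 2023.

[4] E. Abbe and C. Sandon, "Reed–Muller codes have vanishing bit-error probability below capacity: a simple tighter proof via camellia boosting," arXiv:2312.04329.

[5] H. D. Pfister, "Yet another proof that Reed–Muller codes achieve capacity," arXiv:2612.50946.

[6] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron, "Testing Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman, "Optimal testing of Reed–Muller codes," in *Proc. FOCS*, 2010.

[8] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

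[9] I. Ben-Eliezer, R. Hod, and S. Lovett, "Random low-degree polynomials are hard to approximate," *Comput. Complexity*, vol. 21, 2012.

[10] E. Kelman, U. Meir, and K. Z. Zheng, "Optimal testing of Reed–Muller codes with an online adversary," arXiv:2605.22813.

[11] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," arXiv:2308.11009.

[12] T. Kaufman, S. Lovett, and E. Porat, "Weight distribution and list-decoding size of Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[14] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[15] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208.

[16] F. B. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup," *J. Funct. Anal.*, vol. 32, 1979.

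[17] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, 2020.

[18] J. Bourgain, "New Banach space properties of the disc algebra and $H^\infty$," *Acta Math.*, vol. 152, 1984.

[19] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.

[20] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
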